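# Ordinal Inverse Optimization: Learning the Objective from Repeated Feasible Decisions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noisy measurements of one optimal vertex determine only a cone of linear objectives. We study instead a decision-maker who always stays feasible and favors cheaper decisions. The observations are independent, and their density on a known convex body is an unknown nonincreasing function of a linear cost. Logit choice, satisficing, and their mixtures with random lapses are special cases. Unless the choices are uniform, a single forward instance identifies the cost direction. For a polytope in $\mathbb R^n$ and $K$ observations, a randomized polynomial-time algorithm finds a cost that explains the choice distribution up to total variation $\tilde O(\sqrt{n/K}+n^3/K)$. The conditioning of the polytope and the precision of the decision-maker enter only through logarithms. On every convex body, every estimator has worst-case error at least of order $\sqrt{n/K}$ for $K\ge n$, so the algorithm is minimax optimal up to logarithms when $K\ge n^5$. We also bound the optimality gap of the re-optimized decision relative to the decision-maker's own gap, which gives a condition for exact recovery of the optimal vertex.

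## 1. Introduction

Inverse optimization asks which objective accounts for observed decisions (Ahuja and Orlin 2001). Ahmadi et al. (2026) consider one decision-maker who meets the same problem many times, and they reach two conclusions about linear programs. The objective cannot be identified, because a full-dimensional cone of costs shares the optimal vertex. The vertex itself can be recovered by pooling observations with zero-mean noise. They note that such noise must produce infeasible observations, and they leave open the case of decisions that are always feasible.

This paper takes up that case. An executed plan satisfies its constraints, so its distance from the optimum reflects an error of choice. The analyst rarely knows how such errors are distributed. We therefore assume only that a decision is at least as likely as any decision that costs as much or more. Under this assumption the errors reveal the objective itself.

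The estimator rests on a comparison. Given a trial cost, replace each observed decision by a uniformly random feasible decision with the same trial cost. On average this cannot lower the true cost, whatever the choice rule. The sum of the displacements is therefore a candidate cutting plane. The difficulty is scale: careful decisions may occupy an exponentially small part of the feasible set, where their signal is drowned by a few careless ones. We show how to group observations by the geometry of the feasible set so that the cuts are valid and, in large samples, lose only logarithmic factors.

### 1.1 Contributions

**1. Identification from one instance.** On any convex body, any nonuniform choice distribution of this kind determines the cost direction. A cost that nearly explains the choices also nearly reproduces the true optimality gaps (Theorem 1, Corollary 1).

**2. The optimal rate in polynomial time.** On polytopes, the estimator has error $\tilde O(\sqrt{n/K}+n^3/K)$ for every nonincreasing choice rule, continuous or not (Theorem 2). The first term is unavoidable on every convex body (Theorem 3).

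**3. Decisions better than those observed.** Suppose the decision-maker comes within $t$ of the optimal value more often than chance, by a constant margin. For sufficiently large $K$, the re-optimized decision comes within $\tilde O(t\,n^{3/2}/\sqrt K)$. It is the optimal vertex once this bound is below the gap of the second-best vertex (Theorem 4).

### 1.2 Relevant Literature

Statistical guarantees for inverse optimization usually assume centered noise in the decision (Aswani et al. 2018, Li et al. 2025) or parametric noise in the cost (Birge et al. 2022). Chan et al. (2026) treat both and obtain identification from variation across forward instances. The duality-gap models of Chan et al. (2019) and Babier et al. (2021) fit feasible observations without specifying their distribution. Troutt (1995) estimates objectives by placing a density on the performance of observed decisions.

Our assumption is a continuous version of the rank-order property behind the maximum score estimator of Manski (1975), whose criterion is nonconvex. It covers satisficing (Simon 1955) and the logit model used in inverse reinforcement learning (Ziebart et al. 2008).

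The closest algorithmic result is that of De et al. (2015). They learn the uniform distribution on an unknown halfspace of the Boolean cube in polynomial time, even when the halfspace has exponentially small mass. This is a discrete analogue of satisficing with one aspiration level. Lee et al. (2024) and Liu et al. (2026) learn Gaussians truncated by an unknown halfspace. These results concern a single hard threshold. We know of no earlier polynomial-time guarantee for an unknown monotone choice rule on a general polytope.

Several ingredients are borrowed. Combining cutting planes with sampling follows De et al. (2015). Averaging noisy comparisons into a separating direction goes back to Blum et al. (1998), and Kalai and Sastry (2009) exploit an unknown monotone link in a similar way for regression. Comparing data with conditional resamples is the idea of conditional randomization (Candès et al. 2018).

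## 2. Setting: Feasible Decisions and Identified Objectives

### 2.1 Forward Problem and Choice Model

Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a known convex body, that is, a compact convex set with nonempty interior. Let $\mu$ be the uniform distribution on $\Omega$. The forward problem is $\min_{x\in\Omega}\theta_0^\top x$ for an unknown unit vector $\theta_0$. Fix an optimal solution $z_0$ and write
$$T(x)=\theta_0^\top(x-z_0),\qquad T_{\max}=\max_\Omega T,\qquad \Omega_t=\{x\in\Omega:T(x)\le t\}.$$

**Assumption 1 (Ordinal choice).** The observations $x^1,\dots,x^K$ are independent, and $x^k$ has density $g_k(T(x))$ with respect to $\mu$ for some unknown nonincreasing function $g_k$.

Logit choice is $g_k(t)\propto e^{-t/t_k}$, satisficing is $g_k(t)\propto\mathbf 1\{t\le t_k\}$, and a lapse is $g_k\equiv1$. We write $P$ for the average of the $K$ distributions.

For $\theta\ne0$, a *slice* is the intersection of $\Omega$ with a level set of $\theta^\top x$. Draw $x\sim P$, then draw $x'$ uniformly from the slice through $x$, and let $P^\theta$ be the distribution of $x'$. Our loss is
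$$D(\theta)=d_{\rm TV}(P,P^\theta).$$
It measures how much of the behavior the cost $\theta$ leaves unexplained. It is invariant under affine changes of coordinates and rescaling of $\theta$, and $D(\pm\theta_0)=0$.

### 2.2 The Objective Is Identified from One Instance

Let $\kappa(t)=P(\Omega_t)-\mu(\Omega_t)$ be the margin by which the decision-maker beats chance at gap $t$.

**Theorem 1 (From behavior to objective).** *Let Assumption 1 hold and $\kappa(t)>0$. For any $\theta\ne0$ and any $\rho\ge22\,nD(\theta)/\kappa(t)^2$, there is $\alpha\in\mathbb R$ such that*
$$|\alpha\theta^\top(x-z_0)-T(x)|\le\rho\max\{t,T(x)\}\qquad\text{for all }x\in\Omega.\tag{1}$$
*If $\rho<1$, then $\alpha\ne0$, and every minimizer $z$ of $\alpha\theta^\top x$ over $\Omega$ has $T(z)\le\rho t$.*

**Corollary 1.** *Under Assumption 1, if $P\ne\mu$, then $P$ determines $\theta_0$.*

All proofs are in the electronic companion.

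## 3. Ordinal Inverse Optimization

### 3.1 Formulation

The algorithm takes a failure probability $\delta\in(0,1/2]$ and two scale parameters.

**Assumption 2 (Scales).** The body $\Omega$ contains the unit ball and lies in the ball of radius $R$ about the origin. The number $\gamma\in(0,1]$ satisfies $P(\Omega_\gamma)\le\delta/(4K)$.

After an affine change of coordinates, such $R$ and $\gamma$ always exist. They enter the guarantees only through
$$\Lambda=\log\frac{nRK}{\gamma\delta}.$$
For logit or satisficing choice with all $t_k\ge t_*$, where $t_*\le1$, one can take $\Lambda=O(\log(nRK/(t_*\delta)))$. The notation $\tilde O$ hides powers of $\Lambda$.

Set $\Delta=C_0n\Lambda$, $U=C_Un^2K/\gamma$, and $L=\lceil2\log_2K\rceil$. The absolute constants $C_U,C_0,C_1,C_2,C_3$ are chosen sufficiently large, in this order. For a trial cost $\theta$, let $S=\theta^\top x/\|\theta\|$, let $[s_-,s_+]$ be its range on $\Omega$, and let $H(s)=\mu(S\le s)$.

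*Layers.* Without looking at the data, choose $s_1>s_2>\cdots$ with $2^{-j}\le H(s_j)\le1.1\cdot2^{-j}$. Layer $j$ is $B_j=\{x\in\Omega:s_{j+1}\le S\le s_j\}$, and its length is $\ell_j=s_j-s_{j+1}$. Keep the layers with $s_j>s_-+\gamma/(nRK)$.

*Blocks.* Scan the layers in order of increasing $j$. Open a new block whenever, relative to the first layer of the current block, $\ell_j$ has halved, $s_j-s_-$ has halved, or $s_+-s_j$ has doubled. We identify a block with the union of its layers. The *core* $G^\circ$ of a block $G$ omits its first and last $L+3$ layers. If the core is nonempty, let $\omega_G=2^{-i/2}$ on each layer of $G$ at distance $i$ layers from the core, and let $\omega_G=0$ outside $G$.

*Statistics.* Independently for each $k$, draw $x'^k$ uniformly from the slice through $x^k$, and put $d_k=x'^k-x^k$. Let $K_j$ and $K_{G^\circ}$ count the observations in $B_j$ and $G^\circ$, and put $r_j=\sqrt{\Delta(K_j+\Delta)}$. With $\psi(y)=\log(2/(1+e^{-y}))$, solve the concave programs
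$$W_j=\max_{\|u\|\le U}\sum_{x^k\in B_j}\min\{u^\top d_k,1\},\qquad W_G=\max_{\|u\|\le U}\sum_k\omega_G(x^k)\,\psi(u^\top d_k)$$
to additive accuracy $1$. Call $G$ *eligible* if $K_{G^\circ}\ge C_2n\Lambda\sum_{j\in G}r_j$.

**Definition 1 (Cuts).** If some layer has $W_j\ge C_1r_j$, then $\theta$ yields the cut $v=\sum_{x^k\in B_j}d_k$. Otherwise, if some eligible block has $W_G\ge C_3\Lambda^2\Delta$, it yields $v=\sum_k\omega_G(x^k)d_k$. Otherwise it yields no cut.

Every cut satisfies $\theta^\top v=0$. Slices in one layer have comparable shapes, which makes the first rule safe. There can be about $n$ layers, however, and treating them separately loses a factor $\sqrt n$. The second rule recovers this factor by pooling across layers.

For $u\ne0$, consider the chord of $\Omega$ through $x$, oriented along $u$. Let $\chi_u(x)=1$ if $x$ lies in its first half and $\chi_u(x)=-1$ otherwise.

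**Definition 2 (Ordinal inverse optimization, OIO).** Let $\iota=1/(4URK)$. Run the central-cut ellipsoid method in the ball of radius $2$ for $O(n^2\Lambda)$ steps, separating centers outside that ball as usual. At any other center $\vartheta$:

1. Round $\vartheta$ to a nearest point $\theta$ of the grid $(\iota/\sqrt n)(\mathbb Z+\frac12)^n$.
2. If $\theta$ or $-\theta$ yields a cut $v$, keep the halfspace $\{\theta':v^\top\theta'\ge v^\top\vartheta\}$ and continue.
3. Otherwise stop. Let $z_+$ and $z_-$ maximize and minimize $\theta^\top x$ over $\Omega$, with a fixed rule for ties. Return $\hat\theta=\theta$ if $\sum_k\chi_{z_+-z_-}(x^k)\ge0$, and $\hat\theta=-\theta$ otherwise.

### 3.2 Statistical Guarantees

**Theorem 2 (Finite-sample bound).** *Under Assumptions 1 and 2, with probability at least $1-\delta$, OIO stops and*
$$D(\hat\theta)\le\varepsilon:=C\min\left\{\Lambda^{5/2}\sqrt{\frac nK}+\Lambda^4\frac{n^3}K,\ \ \Lambda^2\frac n{\sqrt K}\right\},$$
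*where $C$ is an absolute constant. If $\Omega=\{x:Ax\ge b\}$, the number of real arithmetic operations is polynomial in $K$, $\Lambda$, and the encoding length of $(A,b)$.*

**Theorem 3 (Lower bound).** *There is an absolute $c>0$ with the following property. For every convex body $\Omega$, every $K\ge n$, and every estimator $\hat\theta$, there are $\theta_0$ and a nonincreasing $g=g_1=\dots=g_K\le2$ for which $D(\hat\theta)\ge c\sqrt{n/K}$ with probability at least $1/5$.*

The rules in Theorem 3 allow $\Lambda=O(\log(nRK/\delta))$. Hence OIO is minimax optimal up to logarithms whenever $K\ge n^5$.

### 3.3 Recovering the Vertex

**Theorem 4.** *Let Assumptions 1 and 2 hold, and let $t$ satisfy $\kappa(t)>0$ and $\rho:=22\,n\varepsilon/\kappa(t)^2\le1/4$. With probability at least $1-\delta$:*

1. *Inequality (1) holds for $\hat\theta$ with some $\alpha>0$.*
2. *Every minimizer $\hat z$ of $\hat\theta^\top x$ over $\Omega$ has $T(\hat z)\le\rho t$.*
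3. *If $\Omega$ is a polytope and every vertex other than $z_0$ has gap greater than $\rho t$, then $\hat z=z_0$.*

The algorithm does not need to know $t$. For example, let $t$ be the decision-maker's median gap, and suppose at most a quarter of the volume of $\Omega$ is that good. Then $\kappa(t)\ge1/4$, and $\rho=\tilde O(n^{3/2}/\sqrt K)$ for $K\ge n^5$.

## 4. Conclusion

When observed decisions are feasible and their likelihood is ordered by a linear cost, one forward instance identifies that cost unless the choices are uniform. On polytopes it can be learned in polynomial time without knowledge of the choice rule, at a rate that is optimal up to logarithms for $K\ge n^5$.

The results have four limitations. First, decisions of equal cost must be equally likely, which excludes measurement error and choices concentrated on the boundary. Second, we do not know whether the term $n^3/K$ can be removed in polynomial time, and we do not claim that the power of $n$ in Theorem 4 is optimal. Third, the algorithm relies on sampling and volume estimation, and it has not been tested computationally. Fourth, nonlinear objectives and integer forward problems remain open.

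# Electronic Companion

## EC.1 Proofs

The letters $c,C$ denote positive absolute constants, and $\lesssim$, $\gtrsim$, $\asymp$ hide such constants. We use four standard facts.

- **(F1)** Marginals of log-concave functions are log-concave (Prékopa's theorem). In particular, if $h$ is a log-concave density on $\mathbb R$ with distribution function $H$, then $h/H$ is nonincreasing and $h/(1-H)$ is nondecreasing.
- **(F2)** A real log-concave variable $Y$ with standard deviation $\sigma$ has density at most $1/\sigma$, and $\mathbb P(|Y-\mathbb EY|>y\sigma)\le Ce^{-y}$. A planar log-concave density with identity covariance is at most $C$ (Lovász and Vempala 2007, Section 5).
- **(F3)** Under the uniform distribution on a convex body of dimension at most $n$, the range of an affine function is at most $2(n+1)$ times its standard deviation (Kannan et al. 1995, Theorem 4.1). By (F2), its density is at most $2(n+1)$ divided by its range.
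- **(F4)** For a polytope with inner and outer radii $r$ and $R$, one can sample within total variation $\delta'$ of uniform, and estimate the volume within $1\%$ with probability $1-\delta'$. The time is polynomial in the description, $\log(R/r)$, and $\log(1/\delta')$ (Dyer et al. 1991, Lovász and Vempala 2006).

Let $P_\tau$ be the uniform distribution on $\Omega_\tau$. A nonincreasing function is a mixture of the indicators $\mathbf 1\{t\le\tau\}$. We may therefore generate $x^k$ by drawing an *aspiration* $\tau_k\in(0,T_{\max}]$ and then $x^k\sim P_{\tau_k}$. Averaging over $k$ gives $P=\int P_\tau\,d\nu(\tau)$.

**Proof of Theorem 1.** Let $h_0$ and $H_0$ be the density and distribution function of $T$ under $\mu$. Since $h_0/(1-H_0)$ is nondecreasing,
$$h_0(t')\ge(1-H_0(\tau))H_0(t)/t\qquad\text{whenever }0<t\le t'\le\tau<T_{\max}.\tag{EC.1}$$

*Step 1: one aspiration.* We claim that if $u\in\Omega_\tau-\Omega_\tau$ and $\theta_0^\top u>0$, then
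$$\mathbb E_{P_\tau}\chi_u\ge\frac{(1-H_0(\tau))\,\theta_0^\top u}{4en\tau}.\tag{EC.2}$$
Both sides vanish if $\tau=T_{\max}$. Otherwise let $F=\{x\in\Omega:T=\tau\}$. A chord that misses $F$ contributes zero to the integral of $\chi_u$ over $\Omega_\tau$. A chord $[z-y_-u,z+y_+u]$ with $z\in F$ contributes $\min\{y_-,y_+\}$. Hence
$$\mathbb E_{P_\tau}\chi_u=\theta_0^\top u\,\frac{h_0(\tau)}{H_0(\tau)}\,\mathbb E_{z\sim{\rm Unif}(F)}\min\{y_-,y_+\}.$$

Choose $w$ with $w\pm u/2\in\Omega_\tau$, and move it toward a maximizer of $T$ until it reaches a point $w'\in F$. By convexity, $w'\pm\lambda u/2\in\Omega$ for $\lambda=1-\tau/T_{\max}$. Every $z\in(1-\frac1n)F+\frac1nw'$ then has $z\pm\lambda u/(2n)\in\Omega$. These points fill at least a fraction $1/e$ of $F$.

It remains to show that $\lambda h_0(\tau)/H_0(\tau)\ge(1-H_0(\tau))/(2\tau)$. For $\tau\le T_{\max}/2$ this follows from (EC.1). For larger $\tau$, concavity of $\log H_0$ gives
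$$(T_{\max}-\tau)h_0(\tau)/H_0(\tau)\ge-\log H_0(\tau)\ge1-H_0(\tau),$$
which suffices.

*Step 2: mixing.* Let $u\in\Omega_t-\Omega_t$ with $\theta_0^\top u>0$, and put $\kappa_\tau=P_\tau(\Omega_t)-\mu(\Omega_t)$.

- If $\tau\le t$, then $(\tau/t)u\in\Omega_\tau-\Omega_\tau$ and $\kappa_\tau\le1-H_0(\tau)$.
- If $\tau>t$, then $\kappa_\tau=H_0(t)(1-H_0(\tau))/H_0(\tau)\le\min\{1-H_0(\tau),\,t/\tau\}$, by integrating (EC.1).

In both cases (EC.2) gives $\mathbb E_{P_\tau}\chi_u\ge\kappa_\tau^2\,\theta_0^\top u/(4ent)$. By Jensen's inequality,
$$\mathbb E_P\chi_u\ge\frac{\kappa(t)^2\,\theta_0^\top u}{11nt}.\tag{EC.3}$$

*Step 3: duality.* If $\theta^\top u=0$, then $P^\theta$ has constant density on chords along $u$, so $|\mathbb E_P\chi_u|\le2D(\theta)$. Thus $|\theta_0^\top u|\le\rho t$ on $(\Omega_t-\Omega_t)\cap\theta^\perp$. The Hahn–Banach theorem gives $\alpha$ with $|(\theta_0-\alpha\theta)^\top u|\le\rho t$ on all of $\Omega_t-\Omega_t$. Taking $u=(x-z_0)\,t/\max\{t,T(x)\}$ proves (1).

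Let $\rho<1$. Since $t<T_{\max}$, inequality (1) at a maximizer of $T$ shows that $\alpha\ne0$. A minimizer $z$ of $\alpha\theta^\top x$ satisfies $T(z)\le\rho\max\{t,T(z)\}$, and hence $T(z)\le\rho t$. ∎

**Proof of Corollary 1.** Since $P\ne\mu$, some $t$ has $\kappa(t)>0$. If the density of $P$ is also a nonincreasing function of $\theta_1^\top x$ for a unit vector $\theta_1$, then $D(\theta_1)=0$. Theorem 1 with $\rho=0$ gives $\theta_1=\pm\theta_0$. The negative sign would make the density constant. ∎

**Lemma EC.1 (Crossing probability).** *Let $x$ be uniform on a convex body, and let $S,T$ be nonconstant affine functions with correlation $\cos\varphi$. Let $x'$ be uniform on the $S$-slice through $x$. If $\mathbb P(T(x)\le\tau)\in[\eta,1-\eta]$, then*
$$\mathbb P(T(x)\le\tau<T(x'))\ge c(\eta)\,|\sin\varphi|,$$
*where $c(\eta)>0$ depends only on $\eta$.*

**Proof.** Assume $\sin\varphi\ne0$. Standardize so that $T=S\cos\varphi+Y\sin\varphi$, where $(S,Y)$ has mean zero, identity covariance, and log-concave density $f\le C$. For constants $a_1,a_2>0$ depending on $\eta$, the convex set $Q=\{f\ge a_1\}\cap\{\|\cdot\|\le a_2\}$ has mass at least $1-\eta/2$.

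The line $\{T=\tau\}$ splits $Q$ into two convex parts, each of area at least $\eta/(2C)$. Each part therefore contains a disc of some radius $a_3(\eta)>0$. By convexity, $Q$ contains such a disc centered on the line.

The slices that cross the line within $a_3/2$ of this center fill an $S$-interval of length $a_3|\sin\varphi|$. Each carries masses $m_1,m_2\ge a_1a_3/2$ on the two sides of the line. The required probability is the integral of $m_1m_2/(m_1+m_2)$ over all slices, and the claim follows. ∎

### Setup for Theorem 2

We may assume $K\ge\Delta$, since otherwise $\varepsilon\ge1$. We may also assume that every aspiration is at least $\gamma$. Indeed, $\nu(\tau<\gamma)\le P(\Omega_\gamma)$, so raising smaller aspirations to $\gamma$ changes the sample with probability at most $\delta/4$ and changes $D$ by at most $1/K$. For now, treat all resampling as exact.

Fix $\theta$. Let $(\tau,x,x')$ have the average distribution of $(\tau_k,x^k,x'^k)$, and put $d=x'-x$ and $Z=\theta_0^\top d$. Say that $x'$ *escapes* if $T(x')>\tau$. Three properties are used throughout.

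- On an escape, $Z\ge\tau-T(x)\ge0$.
- Given $\tau$, the slice, and no escape, $x$ and $x'$ are exchangeable. Hence $d$ is symmetric.
- $D(\theta)\le\mathbb P(\text{escape})$. Indeed, given $\tau$ and the slice, the total variation distance between $x$ and $x'$ equals the probability of an escape.

Write $\pi(E)=\mathbb P(x\in E,\ \text{escape})$, $\pi_j=\pi(B_j)$, and $p_j=P(B_j)$. Let $\sigma(s,u)$ be the standard deviation of $u^\top x$ under the uniform distribution on the slice $S=s$. Put $\sigma_j(u)=\sigma(s_j,u)$ and $\sigma_j=\sigma_j(\theta_0)$.

**Lemma EC.2 (Geometry of layers).**

*(i) If $s$ lies in layer $j$ and $s'$ in layer $j+k$, with $k\ge0$, then $\sigma(s',u)\lesssim(k+1)^2\sigma(s,u)$ for every $u$. In particular, $\sigma(\cdot,u)$ varies by a bounded factor over any bounded number of consecutive layers.*

*(ii) There are $O(\Lambda)$ blocks, each with $O(n)$ layers. In each block, the lengths lie in $[\ell,3\ell]$ for some $\ell$, and $S-s_-$ and $s_+-S$ vary by bounded factors.*

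*(iii) The region below the last kept layer has $P$-probability $O(1/K)$.*

**Proof.** (i) Let $h=H'$, and let $J$ be the interval on which $2^{-j-k-2}\le H\le\frac32 2^{-j}$. By (F1), on $J$,
$$2^{-k}h(s)\lesssim h\lesssim h(s),\qquad H/h\lesssim2^{-j}/h(s).$$
It follows that $\ell_j\asymp2^{-j}/h(s)$, that $|J|\lesssim(k+1)\ell_j$, and that $J$ extends at least $c\ell_j$ beyond layer $j$ on both sides.

Assume $u$ is not parallel to $\theta$, since otherwise the claim is trivial. Let $f$ be the joint density of $(S,u^\top x)$, and put $m=\frac14\inf_Jh$. For $r\in J$, let $y_-(r)$ and $y_+(r)$ cut mass $m$ from the lower and upper ends of $f(r,\cdot)$. By (F1), $\int_{-\infty}^yf(r,\cdot)$ and $\int_y^\infty f(r,\cdot)$ are jointly log-concave in $(r,y)$. Hence $y_-$ is convex and $y_+$ is concave, so $V=y_+-y_-$ is concave and nonnegative on $J$.

By (F2), $V(s')\ge\sigma(s',u)/2$ and $V(s)\lesssim(k+1)\sigma(s,u)$. Concavity gives $V(s')\le V(s)|J|/{\rm dist}(s,\partial J)\lesssim(k+1)V(s)$. This proves the first claim. The second follows from the case $k=0$, because adjacent layers share an endpoint.

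(ii) The argument above gives $s_{j+1}-s_-\gtrsim\ell_j$ and $s_+-s_j\gtrsim\ell_j$. Concavity of $\log H$ gives $\ell_{j'}\le\frac32\ell_j$ for $j'\ge j$. Applying (F3) to $\{S\le s_j\}$ gives $s_j-s_-\lesssim n\ell_j$. These inequalities imply the claims about a single block.

The three quantities that open blocks lie in $[c\gamma/(n^2RK),2R]$. Two are monotone in $j$, and the third never grows by more than a factor $3/2$. Hence there are $O(\Lambda)$ blocks.

(iii) The set $\Omega_\tau$ contains a copy of $\Omega$ scaled by $\tau/T_{\max}$, so its width in every direction is at least $\gamma/R$. Apply (F3). ∎

*The good event.* For any function $F$ of $(\tau,x,x')$, independence and Markov's inequality give
$$\sum_kF(\tau_k,x^k,x'^k)\le K\,\mathbb E(e^F-1)+\Delta\tag{EC.4}$$
except with probability $e^{-\Delta}$. Draw layers and resamples in advance for every grid point $\theta$ of norm at most $3$. Fix a $1/(2RK)$-net of the ball $\|u\|\le U$. Restricting $u$ to this net changes $W_j$ and $W_G$ by at most $1$.

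Below we apply (EC.4) to $e^{O(n\Lambda)}$ functions. They depend on the grid point, its layers, a net point, and the true distribution, but not on the sample. For large $C_0$, all these inequalities hold together with probability at least $1-\delta/4$. We work on this event. Taking $F$ to be plus or minus an indicator gives
$$K_j+\Delta\asymp Kp_j+\Delta,\qquad K_{G^\circ}\le2KP(G^\circ)+\Delta.\tag{EC.5}$$

**Lemma EC.3 (Layer cuts).** *If $W_j\ge C_1r_j$, then $\theta_0^\top\sum_{x^k\in B_j}d_k\ge1/U$. Otherwise $K\pi_j\lesssim\Lambda r_j$.*

**Proof.** Put $\eta=\sqrt{\Delta/(Kp_j+\Delta)}$, so that $\eta Kp_j+\Delta/\eta\lesssim r_j$. Let $F$ equal $\eta\mathbf 1_{B_j}$ times $u^\top d$ clipped to $[-1,1]$. Symmetry gives $\mathbb E(e^F-1)\le\eta\pi_j+\eta^2p_j$. Since $\min\{y,1\}$ is at most the clipped value of $y$, (EC.4) yields
$$W_j\le K\pi_j+Cr_j.\tag{EC.6}$$
This proves the lemma if $\pi_j<1/K$, so assume $\pi_j\ge1/K$.

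By (F3), $\mathbb P(\tau-T(x)\le y)\lesssim ny/\gamma$. Some escape in $B_j$ therefore has $Z\gtrsim\gamma/(nK)$. On the other hand, $|Z|\lesssim n\sigma_j$ on $B_j$, by (F3) and Lemma EC.2(i). Thus $\sigma_j\ge1/U$ for large $C_U$.

Condition on $\tau$ and on a slice $s$ of $B_j$. Then $T(x)$ is stochastically smaller than an independent copy of $T(x')$. By symmetry and (F2), for $y>0$,
$$\mathbb P(|Z|>y\sigma_j,\ \text{no escape})=2\,\mathbb P(Z<-y\sigma_j)\le Ce^{-cy}.$$
Given an escape, $T(x)$ and $T(x')$ follow the slice distribution restricted to the two sides of $\tau$. One side has mass at least $1/2$, so its conditional density is at most $2/\sigma(s,\theta_0)$. Hence $Z\ge c\sigma_j$ with conditional probability at least $1/2$.

Let $M_0$ be a large constant. Take $(M,q)=(M_0,\infty)$ or $(M_0\Lambda,1)$, and put $F=-\eta\mathbf 1_{B_j}\min\{Z/(M\sigma_j),q\}$. The two preceding estimates give
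$$\mathbb E(e^F-1)\le\eta^2p_j+1/K-c\eta\pi_j/M.$$
The first term bounds the symmetric part without truncation, the second bounds the effect of truncating it, and the third comes from escapes. By (EC.4),
$$\sum_{x^k\in B_j}\min\Big\{\frac{\theta_0^\top d_k}{M\sigma_j},\,q\Big\}\ge\frac{cK\pi_j}M-Cr_j.$$

The second choice of $(M,q)$ gives $W_j\ge cK\pi_j/\Lambda-Cr_j$, which proves the last claim. If $W_j\ge C_1r_j$ with $C_1$ large, then (EC.6) and the first choice give $\theta_0^\top\sum_{x^k\in B_j}d_k\ge\sigma_j\ge1/U$. ∎

Call a block $G$ *flat* if there are $a\in\mathbb R$ and $\lambda>0$ such that $|T-a-\lambda S|\le\lambda\ell/10$ throughout $G$, with $\ell$ as in Lemma EC.2(ii).

**Lemma EC.4 (Few escapes force flatness).** *There is an absolute $c_*>0$ such that $G$ is flat whenever $P(G^\circ)\ge1/K$ and $\pi(G)\le c_*P(G^\circ)/n$.*

**Proof.** Let $\pi_\tau(G)$ be the probability of an escape in $G$, given $\tau$. The $\nu$-average of
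$$P_\tau(G^\circ)-\tfrac12P(G^\circ)-\frac n{2c_*}\pi_\tau(G)$$
is nonnegative. So some $\tau$ has $P_\tau(G^\circ)\ge1/(2K)$ and $\pi_\tau(G)\le2c_*P_\tau(G)/n$.

The core omits the first $L+3$ layers, so $\mu(G^\circ)\le\mu(G)/(3K^2)$. Hence $\mu(\Omega_\tau)\le2K\mu(G^\circ)\le\mu(G)/K$. We can therefore choose $\tau'>\tau$ such that the convex body $Q=G\cap\Omega_{\tau'}$ has twice the volume of $G\cap\Omega_\tau$.

On $Q$, the median of $T$ is $\tau$. Let $\varsigma$ be the standard deviation of $T$ on $Q$, and let $\cos\varphi$ be its correlation with $S$. Resampling within $Q$ instead of $\Omega$ can only reduce the probability of an escape. Lemma EC.1 thus gives $|\sin\varphi|\lesssim c_*/n$. The residual from the linear regression of $T$ on $S$ has standard deviation $\varsigma|\sin\varphi|$. By (F3), $T$ varies by at most $Cc_*\varsigma$ on each slice of $Q$.

By (F2), some point of $Q$ has $T\le\tau-\varsigma/4$. For small $c_*$, we have $T<\tau$ throughout its slice of $Q$, so that slice is a whole slice of $\Omega$. The range of $T$ on a slice of $\Omega$ is a nonnegative concave function of $s\in[s_-,s_+]$. By Lemma EC.2(ii), it is at most $w:=Cc_*\varsigma$ on every slice of $G$. A segment joining a minimizer of $S$ to a maximizer meets every slice, and along it $T=a+\lambda S$ for some $a,\lambda$. Hence
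$$|T-a-\lambda S|\le w\quad\text{on }G.$$

We claim that $\varsigma\lesssim|\lambda|\ell+w$. This is clear if $\lambda=0$. Otherwise there is an $S$-interval of length $2w/|\lambda|$ such that $Q$ contains every slice of $G$ on one side of it and meets none on the other side.

- If $\lambda>0$, the whole slices lie below this interval. Layer volumes decrease geometrically, so $S$ has standard deviation $O(\ell+w/\lambda)$ on $Q$.
- If $\lambda<0$, the whole slices lie above it. Since $\mu(Q)\le2\mu(G)/K$, the set $Q$ cannot contain the first layer of $G$. It therefore lies within $3\ell+2w/|\lambda|$ of the top of $G$.

This proves the claim. For small $c_*$, it follows that $0<w\le|\lambda|\ell/10$. If $\lambda$ were negative, $Q$ would lie within $4\ell$ of the top of $G$ and would miss the core, a contradiction. ∎

**Lemma EC.5 (Block cuts).** *Let $G$ be flat with a nonempty core. If $W_G\ge C_3\Lambda^2\Delta$, then $\theta_0^\top\sum_k\omega_G(x^k)d_k\ge1/U$. Otherwise $\pi(G^\circ)\lesssim\Lambda\sqrt{\Delta/K}$.*

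**Proof.** Write $\omega=\omega_G$, and let $\omega_j$ be its value on $B_j$. Put $s(\tau)=(\tau-a)/\lambda$. By flatness, $\Omega_\tau$ contains the slices of $G$ below $s(\tau)-\ell/10$ and misses those above $s(\tau)+\ell/10$. Call $\tau$ *relevant* if $s(\tau)$ lies in a layer $i=i(\tau)$ at distance at most $L$ from the core. Define
$$\Gamma=\int_{\tau\text{ relevant}}\omega_{i(\tau)}\,\pi_\tau(G)^2\,d\nu(\tau).$$
Escapes in the core come only from aspirations with $\omega_{i(\tau)}\ge2^{-1/2}$. By the Cauchy–Schwarz inequality, $\pi(G^\circ)\lesssim\sqrt\Gamma$.

Let $\beta=c_1/(\lambda\ell)$ for a small constant $c_1$, so that $|\beta Z|\le1$ on $G$. We show that
$$\mathbb E\big[\omega\,(e^{-\beta Z}-1)\big]\le-c\,\Gamma+C/K,\tag{EC.7}$$
$$\mathbb E\big[\omega\,(e^{\psi(u^\top d)/2}-1)\big]\le C\Lambda^2\Gamma+C/K\qquad\text{for every }u.\tag{EC.8}$$

*Irrelevant aspirations.* If $s(\tau)$ is too low, then $\omega\le1/K$ on $\Omega_\tau$. If it is too high, then $\Omega_\tau$ contains the layer $i_0$ at distance $L-1$ above the core. In that case $P_\tau(B_j)\lesssim2^{i_0-j}$, and so $\mathbb E_{P_\tau}\omega\lesssim\omega_{i_0}\lesssim1/K$. Both integrands are at most $C\omega$, so these aspirations contribute $O(1/K)$.

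*Relevant aspirations.* Condition on a relevant $\tau$, and write $\pi_\tau=\pi_\tau(G)$. The convex set $\Omega_\tau$ contains $B_{i+2}$ and misses $B_{i-2}$. Thus $\mu(\Omega_\tau)\asymp2^{-i}$ and $P_\tau(B_{i+2})\ge c$. Escapes in $G$ occur only in layers $i-1$, $i$, and $i+1$. The distribution of $(x,x')$ is at most $C2^i$ times its distribution when $x\sim\mu$.

Apply Lemma EC.1 to the union of layers $i-2,\dots,i+2$. There $T$ has standard deviation $O(\lambda\ell)$. Its residual variance after regression on $S$ is at least its mean variance on slices, which is at least $c\sigma_i^2$. Therefore
$$\sigma_i\lesssim\pi_\tau\lambda\ell.$$
By symmetry and Lemma EC.2(i), pairs without an escape contribute to (EC.7) at most
$$\beta^2\,\mathbb E[\omega Z^2]\lesssim\beta^2\sum_{j\in G,\ j\ge i-1}\omega_j2^{i-j}\sigma_j^2\lesssim\beta^2\omega_i\sigma_i^2\lesssim c_1^2\,\omega_i\pi_\tau^2.$$

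On $B_{i+2}$, the density of $S$ is constant up to a bounded factor. Flatness then shows that $T$ has standard deviation at least $c\lambda\ell$ under $P_\tau$. By (F2), at least half of the escapes have $Z\ge\tau-T(x)\ge c\pi_\tau\lambda\ell$. Escapes therefore contribute at most $-cc_1\omega_i\pi_\tau^2$. Taking $c_1$ small proves (EC.7).

For (EC.8), put $Y=\tanh(u^\top d/2)$ and $m=\min\{1,\sigma_i(u)\}$. Then
$$e^{\psi(u^\top d)/2}-1=\sqrt{1+Y}-1\le Y/2-Y^2/12.$$
By symmetry, only escapes contribute to $\mathbb E[\omega Y]$. In layers $i-1$, $i$, and $i+1$, (F2) gives $|Y|\le C\Lambda m$ outside an event of probability $1/K$. Hence $\mathbb E[\omega Y]\lesssim\omega_i\Lambda m\pi_\tau+1/K$. On $B_{i+2}$, the density bound in (F2) gives $|Y|\ge cm$ with conditional probability at least $1/2$, so $\mathbb E[\omega Y^2]\gtrsim\omega_im^2$. Maximizing over $m$ proves (EC.8).

*From expectations to the sample.* If a relevant $\tau$ exists, then under $P_\tau$ the variable $T$ has density $O(n/\gamma)$ and puts constant mass on an interval of length $4\lambda\ell$. So $\beta\lesssim n/\gamma$, and $\beta\le U$ whenever $\Gamma>0$.

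We have $e^{\omega y}-1\le\omega(e^y-1)$ for $\omega\in[0,1]$, and $e^{-\psi(y)}-1=(e^{-y}-1)/2$. Apply (EC.4) to $\omega\psi(u^\top d)/2$, to $-\omega\psi(\beta Z)$, and to $-\omega\beta Z$. This gives
$$cK\Gamma-C\Delta\le W_G\le C\Lambda^2K\Gamma+C\Delta,\qquad \beta\,\theta_0^\top\sum_k\omega(x^k)d_k\ge cK\Gamma-C\Delta.$$
If $W_G\ge C_3\Lambda^2\Delta$ with $C_3$ large, the last right-hand side is at least $1$. Otherwise $K\Gamma\lesssim\Lambda^2\Delta$. ∎

**Proof of Theorem 2.** Suppose no layer yields a cut at $\theta$, and let $G$ be eligible. By (EC.5), $KP(G^\circ)\ge K_{G^\circ}/4\ge1$. Lemma EC.3 gives
$$\pi(G)\lesssim\frac\Lambda K\sum_{j\in G}r_j\lesssim\frac{P(G^\circ)}{C_2n}.$$
For large $C_2$, Lemma EC.4 shows that $G$ is flat, so Lemma EC.5 applies to it.

*Termination.* Every cut satisfies $\theta_0^\top v\ge1/U\ge2\iota\|v\|$, because $\|v\|\le2RK$. Also $\vartheta^\top v\le\iota\|v\|$, because $\theta^\top v=0$. So every cut retains the ball of radius $\iota$ about $\theta_0$. Each step shrinks the volume of the ellipsoid by a factor $e^{-1/(2n+2)}$ or better. The method therefore stops within $O(n^2\Lambda)$ steps.

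*Accuracy.* At termination, neither $\theta$ nor $-\theta$ yields a cut. Their layers cover $\Omega$ up to $P$-probability $O(1/K)$. It suffices to bound the escape probability in the layers of $\theta$. For any $M$ layers that together hold $K'$ observations,
$$\sum r_j\le\sqrt{\Delta MK'}+M\Delta.\tag{EC.9}$$
Applying this and Lemma EC.3 to all $O(n\Lambda)$ layers, and using $D\le1$, gives $D(\theta)\lesssim\Lambda^2n/\sqrt K$.

For the other bound, split the layers into three groups.

- The $O(\Lambda^2)$ layers outside cores contribute $O(\Lambda^2\sqrt{\Delta/K}+\Lambda^3\Delta/K)$, by Lemma EC.3 and (EC.9).
- The $O(\Lambda)$ eligible cores contribute $O(\Lambda^2\sqrt{\Delta/K})$, by Lemma EC.5.
- For an ineligible block, let $r^\circ$ and $r^\partial$ be the sums of $r_j$ inside and outside its core. By (EC.9) and ineligibility, $r^\circ\lesssim n\sqrt{\Lambda\Delta(r^\circ+r^\partial)}+n\Delta$. Hence $r^\circ\lesssim r^\partial+n^2\Lambda\Delta$. By Lemma EC.3, these cores contribute at most a constant times the bound for the first group, plus $O(n^2\Lambda^3\Delta/K)$.

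Substituting $\Delta=C_0n\Lambda$ gives the stated bound.

*Running time.* Each step uses $2K$ slice samples, $O(n\Lambda)$ layer boundaries, and $O(n\Lambda)$ concave programs. The slices and sublevel sets involved have inner radius at least $e^{-O(\Lambda)}$. The boundaries can be found by bisection with volume estimates, since $(\log H)'(s)\lesssim n/(s-s_-)$ by (F3). By (F4), all calls can be implemented in polynomial time so that the run agrees with an exact run except with probability $\delta/4$. The total failure probability is at most $3\delta/4$. ∎

**Proof of Theorem 3.** By affine invariance, assume that $\mu$ has identity covariance. There are $M\ge3$ unit vectors $\theta_1,\dots,\theta_M$ with $cn\le\log M\le n$ and $|\theta_i^\top\theta_j|\le1/2$ for $i\ne j$. Three planar vectors suffice for bounded $n$, and random vectors suffice for large $n$.

Let $E_i$ be the half of $\Omega$ on which $\theta_i^\top x$ is below its median. Let $P_i$ have $\mu$-density $1+\zeta(\mathbf 1_{E_i}-\frac12)$, where $\zeta=\sqrt{2\log M/K}\le\sqrt2$. Under $P_i$,
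$$D(\theta)=\zeta\,\mathbb P_{x\sim\mu}(x\in E_i,\ x'\notin E_i)\gtrsim\zeta\,|\sin\angle(\theta,\theta_i)|,$$
by Lemma EC.1.

Let $A_i$ be the event that $\hat\theta$ makes an angle below $30^\circ$ with the line spanned by $\theta_i$. These events are disjoint. The likelihood ratio of $P_i^{\otimes K}$ to $\mu^{\otimes K}$ has second moment $(1+\zeta^2/4)^K\le\sqrt M$. Two applications of the Cauchy–Schwarz inequality give
$$\frac1M\sum_iP_i^{\otimes K}(A_i)\le\frac{M^{1/4}}M\sum_i\sqrt{\mu^{\otimes K}(A_i)}\le M^{-1/4}<\frac45.$$
For some $i$, therefore, $D(\hat\theta)\gtrsim\zeta$ with probability at least $1/5$. ∎

**Proof of Theorem 4.** Let $\theta$ be the final grid point. Theorems 1 and 2 give (1) for $\theta$ with some $\alpha\ne0$. Suppose $\alpha>0$; the other case is symmetric.

By (1), $T(z_-)\le\rho T_{\max}$ and $T(z_+)\ge(1-2\rho)T_{\max}$. Thus $u=z_+-z_-$ satisfies $\theta_0^\top u\ge T_{\max}/4$. Since $(t/T_{\max})u\in\Omega_t-\Omega_t$, inequality (EC.3) gives
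$$\mathbb E_P\chi_u\ge\frac{\kappa(t)^2}{44n}\ge2\varepsilon.$$
By Hoeffding's inequality and a union bound over the grid, the sample mean of $\chi_u$ is within $C\sqrt{\Delta/K}\le\varepsilon$ of its expectation, except with probability $\delta/4$. So OIO selects the correct sign, which proves part 1. Part 2 follows from Theorem 1. For part 3, every vertex of the optimal face of $\hat\theta$ has gap at most $\rho t$, so that face is $\{z_0\}$. ∎
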